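\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\PL}{\mathcal{P}_{\mathtt{lin}}}
\newcommand{\diag}{\mathrm{diag}}

\title{\bf Optimal Joint Inference for the Regression Discontinuity Effect and Its Linear Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Ok} gives a confidence region for the regression discontinuity effect and its derivative, and a uniform band for effects extrapolated under local linearity. We determine how small such sets can be. For every sequence of derivative bounds, we find the minimal size of honest regions and bands, with and without linearity, up to constants that do not depend on the sequence. With $S$ derivatives, using linearity in estimation shortens the band away from the cutoff by a factor of order $S^{3/2}$. For analytic functions it reduces the width from $(\log n)^3/\sqrt n$ to $(\log n)^{3/2}/\sqrt n$. For infinitely smooth classes larger than the analytic ones, we obtain the exact efficiency bound in closed form. A two-step least squares procedure attains it with asymptotically exact coverage.
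\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design identifies a treatment effect at one value of the running variable, while a decision to move the cutoff affects units at other values. Let $\tau(x)$ be the effect at $x$, with the cutoff at zero. \citet{DL} showed that the treatment effect derivative (TED) $\tau'(0)$ is also identified, and proposed it as a measure of local external validity. \citet{Ok} derived a joint confidence ellipse for $(\tau(0),\tau'(0))$ from the robust bias correction (RBC) of \citet{CCT}. When $\tau$ is linear near the cutoff, that paper also obtains a uniform band for $\tau(x)$.

Those results establish coverage at a fixed distribution and a fixed polynomial order. They do not say whether the band is as short as it could be. There is a reason to doubt it: linearity is used only to extend the fitted line, which is itself estimated from two separate boundary regressions. This article finds the shortest possible band and the smallest possible region, in three steps.

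First, we show that linearity on any interval around the cutoff, however short, turns the two boundary problems into one interior problem. It then suffices to fit a single polynomial with a jump and a kink. The resulting region and band are valid uniformly over smoothness classes, and the polynomial order may grow with the sample size (Proposition \ref{p:cover}).

Second, we measure what linearity is worth. Suppose the $k$th derivative of the regression function is bounded by $M_k\in(0,\infty]$ for each $k\ge2$, and define
\begin{equation}\label{e:nu}
a_k=(nM_k^2)^{1/(2k+1)},\quad \omega_k=\max\{a_k,k\},\quad
\nu_n=\min_{k\ge2}\omega_k,\quad \bar\nu_n=\min_{k\ge2}k\omega_k .
\end{equation}
Under linearity, the minimal width at $x$ is of order $\sqrt{\nu_n/n}\,(1+\nu_n|x|)$. A band may instead be asked to cover the line $\tau(0)+\tau'(0)x$ whether or not linearity holds, as the RBC band is designed to do. Then $\nu_n$ must be replaced by $\bar\nu_n$ (Proposition \ref{p:rate}). The constants do not depend on $(M_k)$. The ratio $\bar\nu_n/\nu_n$ converges to the number of bounded derivatives, so linearity improves the rate in every infinitely smooth class.

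Third, we find the exact constant for infinitely smooth classes with $M_k^{1/k}/k\to\infty$ (Proposition \ref{p:eff}). Let $f$ be the density of the running variable and $\sigma_\pm^2$ the outcome variances on the two sides of the cutoff. The efficient variance of the extrapolated effect is
\begin{equation}\label{e:bound}
s_n^2(x)=\frac{\pi L\nu_n}{n}\left[1+\frac{3(\nu_nx+\beta)^2}{1+\beta^2}\right],\quad
L=\frac{\sigma_+^2-\sigma_-^2}{f(0)\log(\sigma_+^2/\sigma_-^2)},\quad
\beta=\frac1\pi\log\frac{\sigma_-}{\sigma_+},
\end{equation}
with $L=\sigma_+^2/f(0)$ if the variances are equal. The variances thus enter through their logarithmic mean, in place of the sum familiar from RD formulas. Our band attains this bound, and no honest band of any shape improves on it in the minimax sense. With $S<\infty$ derivatives, the same holds up to a factor that tends to one as $S$ grows.

\subsection*{Related Literature}

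Apart from \citet{Ok}, the closest work is \citet{GIW}, to whom the idea of using linear treatment effects to gain precision is due. They give bias-aware intervals for the scalar $\tau(0)$ under three derivatives. They do not treat the joint problem. Estimators that fit one smooth curve across the cutoff appear in \citet{Po} and \citet{Yu}, and the former derives the optimal rate for $\tau(0)$ at a fixed finite smoothness. Other approaches to extrapolation use bounds on the counterfactual \citep{Su} or polynomial continuation given covariates \citep{HLSU}.

For one linear functional, \citet{Do}, \citet{Low} and \citet{AK} characterize near-optimal intervals through a modulus of continuity. We borrow their allowance for worst-case bias and their testing argument. What Proposition \ref{p:rate} adds is an explicit solution for arbitrary derivative bounds in both RD models. Proposition \ref{p:eff} concerns simultaneous inference and has no slack in the constant when $S=\infty$.

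That very smooth classes admit exact constants is known in pointwise estimation \citep{GLT,LL}. So is the fact that analytic functions are harder to estimate at an endpoint \citep{AL}. The critical value of the band goes back to \citet{WB}, and the last step of our lower bound follows the average-width argument of \citet{Na}. The logarithmic mean also occurs in Christoffel functions of weights with a jump \citep{FMS,NT}, which solve a different extremal problem. To our knowledge, \eqref{e:bound} is new.

\subsection*{Plan of the Article}

Section \ref{s:main} introduces the procedure and states the results. Section \ref{s:ill} evaluates them in examples, and Section \ref{s:con} concludes. The Appendix contains the proofs.

\section{Optimal Extrapolation under Sharp RD}\label{s:main}

\subsection{Setup}

The data are $n$ independent copies of $(Y,X)$, where $D=\mathbf 1\{X\ge0\}$ and $Y=Y(D)$. Write $\mu_+(x)$, $\mu_-(x)$ and $\mu(x)$ for the means of $Y(1)$, $Y(0)$ and $Y$ given $X=x$. Let $\tau=\mu_+-\mu_-$, $\varepsilon=Y-\mu(X)$ and $\sigma^2(x)=\E[\varepsilon^2|X=x]$. The parameter is $\vartheta=(\tau(0),\tau'(0))^\top$. We scale $X$ so that the assumptions apply on $[-1,1]$.

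\begin{assumption}\label{a:reg}
For some $A\ge1$ and all $x\in[-1,1]$, both $f(x)$ and $\sigma^2(x)$ lie in $[1/A,A]$, and $\E[\varepsilon^4|X=x]\le3A^2$. At zero, $f$ is continuous and $\sigma^2$ has one-sided limits $\sigma_\pm^2$.
\end{assumption}

\begin{assumption}\label{a:smooth}
Let $M=(M_k)_{k\ge2}$ be a sequence in $(0,\infty]$ with at least one finite term, and let $S=\sup\{k:M_k<\infty\}$. Then $\mu_\pm\in C^S[-1,1]$, and $|\mu^{(k)}(x)|\le M_k$ for $0<|x|\le1$ whenever $M_k<\infty$.
\end{assumption}

\begin{assumption}[Locally Linear Treatment Effects]\label{a:lin}
There is an interval of positive length that contains zero and on which $\tau$ is linear.
\end{assumption}

Fix $f$ and $\sigma^2$, which our procedures do not need to know. Let $\PP$ be the set of distributions satisfying Assumptions \ref{a:reg}--\ref{a:smooth}, and let $\PL$ be the subset satisfying Assumption \ref{a:lin}. After rescaling, any distribution covered by Proposition 2 of \citet{Ok} belongs to $\PL$ for some $A$ and $M$.

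Let $\alpha\in(0,0.1]$. The extrapolation window $\I=[-\delta_1,\delta_2]\subseteq[-1,1]$, with $\delta_1,\delta_2>0$, may depend on $n$. A band is a measurable family of random closed intervals $\mathcal B(x)$, $x\in\I$. It is \emph{honest} over a class $\mathcal Q$ if
\[
\liminf_{n\to\infty}\inf_{P\in\mathcal Q}P\big[(1,x)\vartheta\in\mathcal B(x)\text{ for all }x\in\I\big]\ge1-\alpha .
\]
Such a band covers $\tau$ on every subinterval of $\I$ that contains zero and on which $\tau$ is linear. Honesty of a region $\mathcal C\subseteq\R^2$ for $\vartheta$ is defined likewise. We write $|\mathcal B(x)|$ for length and $|\mathcal C|$ for area.

For a positive definite $2\times2$ matrix $V$, put $s_V(x)=\{(1,x)V(1,x)^\top\}^{1/2}$. Let $c^\star(V)$ be the $1-\alpha$ quantile of $\max_{x\in\I}|(1,x)\xi|/s_V(x)$ for $\xi\sim\mathcal N(0,V)$. It can be computed from the formula in \citet[Proposition 2]{Ok}. Let $c_{1-\alpha}=2\log(1/\alpha)$ be the $1-\alpha$ quantile of $\chi^2_2$. Then $1.64\le c^\star(V)\le\sqrt{c_{1-\alpha}}$.

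\subsection{Honest Confidence Region and Band}

\begin{lemma}\label{l:glue}
Under Assumptions \ref{a:smooth}--\ref{a:lin}, the function $g(x)=\mu(x)-\mathbf 1\{x\ge0\}(1,x)\vartheta$ belongs to $C^S[-1,1]$, and $|g^{(k)}|\le M_k$ on $[-1,1]$ whenever $M_k<\infty$.
\end{lemma}

The conclusion holds on all of $[-1,1]$, whatever the length of the interval in Assumption \ref{a:lin}. Pooling the two sides therefore preserves a feature that \citet{Ok} stresses: a reader who accepts linearity only on a shorter interval can still use the reported band.

Choose an order $p\ge1$ and a bandwidth $h\le1$, both of which may depend on $n$. We consider two lists of regressors:
\begin{align*}
\text{pooled:}&\quad D,\ DX,\ 1,X,\dots,X^p;\\
\text{separate:}&\quad D,\ DX,\dots,DX^p,\ 1,X,\dots,X^p .
\end{align*}
Using the observations with $|X_i|\le h$, run ordinary least squares, and let $\hat\sigma_\pm^2$ be the mean squared residual on each side. Then run weighted least squares with weights $1/\hat\sigma^2_\pm$. Write the coefficients on $(D,DX)$ as $\hat\vartheta=\sum_i\hat\gamma_iY_i$, where $\hat\gamma_i\in\R^2$ are the least squares weights, and write $\hat\varepsilon_i$ for the residuals.

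The approximation error is bounded by
\begin{equation}\label{e:Delta}
\Delta=\frac{M_kh^k}{k!}\quad(2\le k\le p+1)\qquad\text{or}\qquad
\Delta=\frac{2M_kh^k}{(p-k+1)^{k-1}}\quad(2\le k\le p).
\end{equation}
Any $k$ in the stated range may be used, and the second choice is for the pooled fit only. Put $\hat V=\sum_i\hat\gamma_i\hat\gamma_i^\top\hat\varepsilon_i^2$ and $\hat B=\Delta\sum_i\|\hat V^{-1/2}\hat\gamma_i\|$. Our region and band are
\begin{align*}
\mathcal R&=\big\{t\in\R^2:\|\hat V^{-1/2}(\hat\vartheta-t)\|\le\sqrt{c_{1-\alpha}}+\hat B\big\},\\
\mathcal U(x)&=\big[(1,x)\hat\vartheta\pm\{c^\star(\hat V)+\hat B\}\,s_{\hat V}(x)\big].
\end{align*}
If a required inverse does not exist, we report the whole space.

\begin{prop}\label{p:cover}
Suppose that $p^3/(nh)\to0$ and $nh\Delta^2=O(1)$. Then $\mathcal R$ and $\mathcal U$ are honest over $\PL$ for the pooled fit, and over $\PP$ for the separate fit. If $nh\Delta^2\to0$, their coverage probabilities converge to $1-\alpha$ uniformly over the class, and they still do so when $\hat B$ is replaced by zero.
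\end{prop}

\subsection{The Value of the Locally Linear Treatment Effects Assumption}

For the pooled fit, let $k$ attain the minimum defining $\nu_n$ in \eqref{e:nu}, use the second $\Delta$ in \eqref{e:Delta}, and set
\begin{equation}\label{e:tune1}
q=\min\{k^2,\lfloor\sqrt{k\nu_n}\rfloor\},\qquad p=q+k-1,\qquad h=k^{-4/k}q/\nu_n .
\end{equation}
For the separate fit, let $k$ attain the minimum defining $\bar\nu_n$, use the first $\Delta$, and set
\begin{equation}\label{e:tune2}
p=k-1,\qquad h=k/(e\omega_k).
\end{equation}
Let $P_0\in\PL$ be the distribution with $\mu_\pm=0$ and normal errors.

\begin{prop}\label{p:rate}
There are constants $0<c<C$, depending only on $A$ and $\alpha$, such that the following holds for every $M$. Let $(\mathcal Q,\nu)$ be $(\PL,\nu_n)$ with the pooled fit \eqref{e:tune1}, or $(\PP,\bar\nu_n)$ with the separate fit \eqref{e:tune2}.
\begin{enumerate}
\item[(i)] $\mathcal U$ and $\mathcal R$ are honest over $\mathcal Q$. With probability tending to one uniformly over $\mathcal Q$,
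\[
|\mathcal U(x)|\le C\sqrt{\nu/n}\,(1+\nu|x|)\ \text{ for all }x\in\I,\qquad|\mathcal R|\le C\nu^2/n .
\]
\item[(ii)] If a band $\mathcal B$ and a region $\mathcal C$ are honest over $\mathcal Q$, then for all large $n$,
\[
P_0\Big[|\mathcal B(x)|\ge c\sqrt{\nu/n}\,(1+\nu|x|)\text{ for all }x\in\I\Big]\ge\tfrac12,\qquad
P_0\big[|\mathcal C|\ge c\nu^2/n\big]\ge\tfrac12 .
\]
\item[(iii)] $\bar\nu_n/\nu_n\to S$, whether $S$ is finite or infinite.
\end{enumerate}
\end{prop}

Linearity therefore divides the attainable width by a factor of order $(\bar\nu_n/\nu_n)^{1/2}$ at the cutoff and $(\bar\nu_n/\nu_n)^{3/2}$ at any fixed $x\ne0$. It divides the attainable area by a factor of order $(\bar\nu_n/\nu_n)^2$. No choice of kernel, order, bandwidth or bias correction recovers these factors while remaining honest over $\PP$.

\subsection{The Efficiency Bound}

The exact constant comes from the weighted distance between a jump-and-kink function and the polynomials. For $\theta\in\R^2$, let $\phi_\theta(y)=(\theta_0+\theta_1y)\mathbf 1\{y\ge0\}$. Let $w(y)$ equal $w_\pm=f(0)/\sigma_\pm^2$ for $\pm y>0$, and define the positive definite quadratic form
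\[
J_p(\theta)=\min_{\deg Q\le p}\int_{-p}^pw(y)\{\phi_\theta(y)-Q(y)\}^2\,dy .
\]

\begin{lemma}\label{l:J}
With $L$ and $\beta$ as in \eqref{e:bound},
\[
\lim_{p\to\infty}J_p(\theta)=J(\theta):=\frac1{\pi L}\left[(\theta_0-\beta\theta_1)^2+\frac{1+\beta^2}{3}\theta_1^2\right].
\]
\end{lemma}

Define $V_n$ by $t^\top V_n^{-1}t=(n/\nu_n)J(t_0,t_1/\nu_n)$. Since $\theta_0+y\theta_1=(\theta_0-\beta\theta_1)+(y+\beta)\theta_1$, the function $s_{V_n}$ is the $s_n$ of \eqref{e:bound}. We measure the size of any band or region against this benchmark:
\begin{align*}
\mathsf W_n(\mathcal B)&=\sup_{P\in\PL}\sup_{x\in\I}\E_P\min\left\{\frac{|\mathcal B(x)|}{2c^\star(V_n)s_n(x)},\,2\right\},\\
\mathsf A_n(\mathcal C)&=\sup_{P\in\PL}\E_P\min\left\{\frac{|\mathcal C|}{\pi c_{1-\alpha}\sqrt{\det V_n}},\,2\right\}.
\end{align*}
The truncation removes the influence of rare degenerate samples on the upper bound, and it strengthens the lower bound.

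\begin{prop}\label{p:eff}
Suppose that $M_k^{1/k}/k\to\infty$, which is automatic when $S<\infty$. Let $\mathcal U$ and $\mathcal R$ come from the pooled fit \eqref{e:tune1}. Let $\mathcal B$ and $\mathcal C$ be any band and region that are honest over $\PL$.
\begin{enumerate}
\item[(i)] Let $S=\infty$. Uniformly over $\PL$, the coverage probabilities of $\mathcal U$ and $\mathcal R$ converge to $1-\alpha$, and $V_n^{-1/2}\hat VV_n^{-1/2}\to_pI_2$. Moreover,
\[
\lim_n\mathsf W_n(\mathcal U)=1\le\liminf_n\mathsf W_n(\mathcal B),\qquad
\lim_n\mathsf A_n(\mathcal R)=1\le\liminf_n\mathsf A_n(\mathcal C).
\]
\item[(ii)] Let $S<\infty$. The upper limits of $\mathsf W_n(\mathcal U)$ and $\mathsf A_n(\mathcal R)$ are at most $1+\epsilon_S$, and the lower limits of $\mathsf W_n(\mathcal B)$ and $\mathsf A_n(\mathcal C)$ are at least $1-\epsilon_S$. Here $\epsilon_S$ depends on $M$ only through $S$, and $\epsilon_S\to0$ as $S\to\infty$.
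\end{enumerate}
\end{prop}

The competing band may have a nonlinear center and any data-dependent shape. Our lower bounds over $\PL$ use only normal errors and effects that are linear on all of $[-1,1]$. They therefore also apply to a researcher who knows $f$, the error distribution, and that linearity holds throughout.

\subsection{Remarks}

\paragraph{Unknown Derivative Bounds.}
Because Proposition \ref{p:rate}(ii) holds at $P_0$, an honest band cannot adapt to $M$. Coverage at a fixed distribution, which is the guarantee in \citet{Ok}, needs no knowledge of $M$. With $S<\infty$ derivatives, take $p=S-1$, $nh\to\infty$ and $nh^{2S+1}\to0$, and drop $\hat B$.

If $\mu_\pm$ are analytic on $[-1,1]$, then Assumption \ref{a:smooth} holds with $M_k=K^kk!$ for some unknown $K$. Take $h=1$ and $p=\lceil\log n\log\log n\rceil$. The second bound in \eqref{e:Delta} with $k=\lceil\log n\rceil$ gives $n\Delta^2\to0$ for every $K$. Under Assumption \ref{a:lin}, the pooled band without $\hat B$ then has asymptotically exact coverage. By \eqref{e:Vup} below, its width is $O_p((\log n\log\log n)^{3/2}/\sqrt n)$.

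\paragraph{High-Order Polynomials.}
\citet{GI} warn against high-order fits on each side of the cutoff. For those fits, the variances of the estimated effect and TED grow like $p^2$ and $p^6$. By Lemma \ref{l:J}, pooling reduces these orders to $p$ and $p^3$.

\paragraph{Scope.}
The pooled fit relies on the higher derivatives of $\tau$ vanishing at zero, even for inference on $\tau(0)$. Proposition \ref{p:rate} shows that the gain cannot be had without a restriction on $\PP$. We do not determine the exact constant for a fixed finite $S$, for analytic or smaller classes, or over $\PP$. In those cases Proposition \ref{p:rate} gives the size up to constants.

\section{Illustrations}\label{s:ill}

\paragraph{Rates.}
Table \ref{t:rates} evaluates \eqref{e:nu}. Its second row uses $\omega_k\asymp k^sn^{1/(2k+1)}$, which follows from Stirling's formula. The case $s=1$ is an analytic class. For the Gevrey classes $s>1$, Proposition \ref{p:eff}(i) applies with $\nu_n\sim\{\log n/(2s)\}^s$. By comparison, the local linear RBC band with comparable main and pilot bandwidths requires $nh^7\to0$. Its width at $x\ne0$ is then of larger order than $n^{-2/7}$ in each of these classes.

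\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}\hline\hline
Bounds & $\nu_n$ & $\bar\nu_n$ & Width over $\PL$ & Width over $\PP$\\\hline
$M_S=1$ only & $n^{\frac1{2S+1}}$ & $Sn^{\frac1{2S+1}}$ & $n^{-\frac{S-1}{2S+1}}$ & $S^{3/2}n^{-\frac{S-1}{2S+1}}$\\[3pt]
$M_k=(k!)^s$, $s\ge1$ & $(\log n)^s$ & $(\log n)^{s+1}$ & $(\log n)^{3s/2}/\sqrt n$ & $(\log n)^{3(s+1)/2}/\sqrt n$\\[3pt]
$M_k=1$ & $\ell_n$ & $\ell_n^2$ & $\ell_n^{3/2}/\sqrt n$ & $\ell_n^3/\sqrt n$\\\hline
\end{tabular}
\caption{Order of the minimal width at a fixed $x\neq0$, with $\ell_n=\log n/\log\log n$}\label{t:rates}
\end{table}

\paragraph{Low Orders.}
Pooling also helps at the orders used in practice. Let $\sigma_+=\sigma_-$, fix $p$, and use the same $h\to0$ for both fits. In the limit, the effect is estimated from the odd part of the regression and the TED from the even part. The $L^2[0,1]$ distance from $x^m$ to the span of other powers $x^j$ is $(2m+1)^{-1/2}\prod_j|j-m|/(j+m+1)$ \citep[see][]{BE}. The limiting ratios of pooled to separate standard errors are therefore
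\[
\prod_{2\le j\le p,\ j\text{ even}}\frac j{j+1}\quad\text{for }\tau(0),\qquad
\prod_{3\le j\le p,\ j\text{ odd}}\frac{j-1}{j+2}\quad\text{for }\tau'(0).
\]
With a uniform kernel and equal bandwidths, local linear and local quadratic RBC are the separate fits with $p=2$ and $p=3$. The ratios are $(2/3,\,1)$ in the first case and $(2/3,\,2/5)$ in the second. This comparison concerns undersmoothed bandwidths, for which both biases are negligible.

\section{Conclusion and Recommendations}\label{s:con}

Local linearity of the treatment effect identifies effects away from the cutoff, and it also makes them easier to estimate. We have determined the size of this gain for every sequence of derivative bounds, and the exact efficiency bound for infinitely smooth classes larger than the analytic ones.

When the TED serves as a diagnostic and linearity is in doubt, the region should be computed from separate fits. A researcher who goes on to extrapolate has already assumed linearity, and can then use the pooled fit. The rule \eqref{e:tune1} is designed for the asymptotic theory, and we have not studied its performance in small samples.

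\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}
\bigskip
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs}

Constants $c,C$ may change between lines and depend only on $A$ and $\alpha$. We use the following classical facts.
\begin{enumerate}
\item[(F1)] If $Q$ is a polynomial of degree at most $p$ on an interval of length $l$, then $\sup Q^2\le(p+1)^2l^{-1}\int Q^2$ and $\sup|Q^{(j)}|\le(2p^2/l)^j\sup|Q|/j!$. The first bound follows from the Legendre expansion, and the second from V.~Markov's inequality \citep[see][]{BE}.
\item[(F2)] If $g\in C^k[-h,h]$, $|g^{(k)}|\le m$ and $2\le k\le p$, then some polynomial of degree at most $p$ is uniformly within $2mh^k(p-k+1)^{1-k}$ of $g$. This follows by rescaling \citet[Theorem 7.2]{Tr}.
\item[(F3)] Let $\mathsf N_V$ be the $\mathcal N(0,V)$ law and let $K$ be convex. Then $\mathsf N_V(K)\le\mathsf N_V((K-K)/2)$ by log-concavity \citep{Pr}. If $K=-K$ and $V\succeq V'$, then $\mathsf N_V(K)\le\mathsf N_{V'}(K)$ \citep{An}.
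\end{enumerate}
We also use the polar representation from \citet{Ok}. Let $v(x)=V^{1/2}(1,x)^\top/s_V(x)$. Write a standard normal vector as $\xi=\varrho\zeta$, where $\zeta$ is uniform on the circle and $\varrho$ is independent of $\zeta$ with distribution function $F(t)=1-e^{-t^2/2}$. With $\kappa(\zeta)=\max_{x\in\I}|v(x)^\top\zeta|\in(0,1]$,
\begin{equation}\label{e:polar}
\Pr\Big[\max_{x\in\I}|v(x)^\top\xi|\le s\Big]=\E F(s/\kappa(\zeta)).
\end{equation}
The derivative of the right side is at most $1/s$, because $tF'(t)\le1$.

\subsection{Proofs of Lemma \ref{l:glue} and Proposition \ref{p:cover}}

\begin{proof}[Proof of Lemma \ref{l:glue}]
We have $g=\mu_-$ on $[-1,0)$ and $g(x)=\mu_+(x)-(1,x)\vartheta$ on $[0,1]$. The two pieces have the same value and slope at zero by the definition of $\vartheta$. For $2\le j\le S$, their $j$th derivatives at zero differ by $\tau^{(j)}(0)$, which vanishes by Assumption \ref{a:lin}. Hence $g\in C^S$. For $k\ge2$, $g^{(k)}=\mu^{(k)}$ away from zero, and the bounds extend to zero by continuity.
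\end{proof}

\begin{proof}[Proof of Proposition \ref{p:cover}]
It suffices to argue along an arbitrary sequence of distributions in the class. Vectors and matrices are indexed by the $N$ observations with $|X_i|\le h$, and $Z$ is the regressor matrix. By Taylor's theorem, or by Lemma \ref{l:glue} and (F2), we can write $Y=Zb+r+\varepsilon$. Here $\max_i|r_i|\le\Delta$, and the first two entries of $b$ are $\vartheta$.

\emph{Step 1: the design.} Let $\mathcal S$ be the space of functions that vanish outside $[-h,h]$ and are polynomials of degree at most $p$ on each of $[-h,0)$ and $[0,h]$. Let $\varphi$ be the vector of an orthonormal basis of $\mathcal S$ in $L^2(f)$. By (F1), $\|\varphi(x)\|^2\le A(p+1)^2/h$. Thus
\[
\E\Big\|\frac1n\sum_i\varphi(X_i)\varphi(X_i)^\top-I\Big\|_F^2\le\frac{\E\|\varphi(X)\|^4}n\le\frac{2A(p+1)^3}{nh}\to0 .
\]
It follows that, uniformly over $Q\in\mathcal S$,
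\begin{equation}\label{e:gram}
\sum_iQ(X_i)^2=(1+o_p(1))\,n\int Q^2f,\qquad\max_iQ(X_i)^2\le\frac{Cp^2}{nh}\sum_iQ(X_i)^2 .
\end{equation}
The inequality holds on a design event of probability tending to one, on which we work from now on. On this event $Z$ has full rank, and each side has between $cnh$ and $Cnh$ observations.

\emph{Step 2: residuals.} For $\rho\in\mathcal K=[1/(2A^2),2A^2]$, let $W_\rho$ be diagonal with entry $\rho$ for treated units and $1$ for the others. Put $H_\rho=Z(Z^\top W_\rho Z)^{-1}Z^\top W_\rho$, and let $\Gamma_\rho$ be the first two columns of $W_\rho Z(Z^\top W_\rho Z)^{-1}$. Since $W_\rho^{1/2}H_\rho W_\rho^{-1/2}$ is an orthogonal projection, $\|H_\rho\|\le C$.

Let $\Pi$ be the orthogonal projection onto $\{(Q(X_i))_i:Q\in\mathcal S\}$. The columns of $W_\rho Z$ lie in this space, so $H_\rho=H_\rho\Pi$. The residual vector $\hat\varepsilon_\rho=(I-H_\rho)Y$ therefore satisfies
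\begin{equation}\label{e:res}
\sup_{\rho\in\mathcal K}\|\hat\varepsilon_\rho-\varepsilon\|^2\le C(N\Delta^2+\|\Pi\varepsilon\|^2)=O_p(p).
\end{equation}
Let $\bar\sigma_\pm^2$ be the average of $\sigma^2(X_i)$ on each side. By \eqref{e:res} with $\rho=1$ and Chebyshev's inequality, $\hat\sigma_\pm^2=\bar\sigma_\pm^2+o_p(1)$. Hence $\hat\rho=\hat\sigma_-^2/\hat\sigma_+^2$ equals $\bar\rho+o_p(1)$, where $\bar\rho=\bar\sigma_-^2/\bar\sigma_+^2\in[A^{-2},A^2]$ depends only on the design.

\emph{Step 3: normal limit and variance.} Put $\Sigma=\Gamma_{\bar\rho}^\top\diag(\sigma^2(X_i))\Gamma_{\bar\rho}$. Fix a unit vector $a\in\R^2$ and let $z(\rho)=\Gamma_\rho\Sigma^{-1/2}a$. Then $\|z(\bar\rho)\|^2\le A$, and differentiation gives
\[
z'(\rho)=(I-H_\rho^\top)(\partial_\rho W_\rho)W_\rho^{-1}z(\rho).
\]
By Gronwall's inequality, $\|z(\rho)\|$ and $\|z'(\rho)\|$ are at most $C$ on $\mathcal K$. Since $z(\rho)$ lies in the range of $\Pi$, \eqref{e:gram} gives $\max_iz_i(\rho)^2\le Cp^2/(nh)$. Conditionally on the design, Lyapunov's theorem and Chebyshev's inequality now yield
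\[
z(\bar\rho)^\top\varepsilon\to_d\mathcal N(0,1),\qquad\sum_iz_i(\bar\rho)^2\varepsilon_i^2\to_p1 .
\]
For small $\eta>0$, on the event $|\hat\rho-\bar\rho|\le\eta$,
\begin{align*}
|\{z(\hat\rho)-z(\bar\rho)\}^\top\varepsilon|&\le\int_{\bar\rho-\eta}^{\bar\rho+\eta}|z'(\rho)^\top\varepsilon|\,d\rho,\\
\sum_i\{z_i(\hat\rho)-z_i(\bar\rho)\}^2\varepsilon_i^2&\le\eta\int_{\bar\rho-\eta}^{\bar\rho+\eta}\sum_iz_i'(\rho)^2\varepsilon_i^2\,d\rho .
\end{align*}
The right sides have conditional means at most $C\eta$, so the left sides are $o_p(1)$. Also, $\sum_iz_i(\hat\rho)^2(\hat\varepsilon_i-\varepsilon_i)^2=O_p(p^3/(nh))$ by \eqref{e:res}. The Cram\'er--Wold device and polarization give
\begin{equation}\label{e:clt}
\Sigma^{-1/2}\Gamma_{\hat\rho}^\top\varepsilon\to_d\mathcal N(0,I_2),\qquad\Sigma^{-1/2}\hat V\Sigma^{-1/2}\to_pI_2,
\end{equation}
where the first limit holds conditionally on the design, in probability. By the Cauchy--Schwarz inequality, with probability tending to one,
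\begin{equation}\label{e:B}
\hat B\le\Delta\sqrt N\,\|\Gamma_{\hat\rho}\hat V^{-1/2}\|_F\le C\sqrt{nh}\,\Delta .
\end{equation}

\emph{Step 4: coverage.} By (F3),
\begin{equation}\label{e:cv}
(1+\eta)^{-1}V\preceq V'\preceq(1+\eta)V\quad\text{implies}\quad(1+\eta)^{-1}\le c^\star(V')/c^\star(V)\le1+\eta .
\end{equation}
Hence $c^\star(\hat V)-c^\star(\Sigma)\to_p0$. Weak convergence to a nondegenerate normal law is uniform over convex sets \citep{RR}. Together with \eqref{e:clt} and the density bound after \eqref{e:polar}, this shows that
\[
P\left[\max_{x\in\I}\frac{|(1,x)\Gamma_{\hat\rho}^\top\varepsilon|}{s_{\hat V}(x)}\le c^\star(\hat V)+o_p(1)\right]\to1-\alpha
\]
for any $o_p(1)$ term. The same holds for $\|\hat V^{-1/2}\Gamma_{\hat\rho}^\top\varepsilon\|$ with threshold $\sqrt{c_{1-\alpha}}+o_p(1)$. Finally, $\hat\vartheta-\vartheta=\Gamma_{\hat\rho}^\top(\varepsilon+r)$ and $\|\hat V^{-1/2}\Gamma_{\hat\rho}^\top r\|\le\hat B$. The latter also gives $|(1,x)\Gamma_{\hat\rho}^\top r|\le\hat Bs_{\hat V}(x)$, and honesty follows. If $nh\Delta^2\to0$, then $\hat B\to_p0$ by \eqref{e:B}, which gives exact coverage with or without $\hat B$.
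\end{proof}

\subsection{Proof of Lemma \ref{l:J}}

This subsection applies to any $w_\pm>0$. In terms of these weights, \eqref{e:bound} reads
\[
\beta=\frac1{2\pi}\log\frac{w_+}{w_-},\qquad\frac1L=\sqrt{w_+w_-}\,\frac{\pi\beta}{\sinh\pi\beta},
\]
where the last fraction is one if $\beta=0$. Write $\widehat u(\xi)=\int u(y)e^{iy\xi}dy$ and $\Phi_\theta(\xi)=i\theta_0/\xi-\theta_1/\xi^2$. The distributional second derivative of $\phi_\theta$ has Fourier transform $\theta_1-i\theta_0\xi=-\xi^2\Phi_\theta(\xi)$. Hence $\widehat{\phi_\theta}=\Phi_\theta$ away from zero. We first solve a limiting problem, in which band-limited functions replace the polynomials. Let
\[
\mathcal A_\theta=\{u\in L^2(\R):\widehat u=\Phi_\theta\text{ a.e. on }|\xi|>1\}.
\]

\begin{lemma}\label{l:u}
The minimum of $\int w|u|^2$ over $\mathcal A_\theta$ is $J(\theta)$. The minimizer $u_\theta$ is real, bounded and linear in $\theta$. The function $G_\theta=u_\theta-\phi_\theta$ is smooth, and $\sup|G_\theta^{(j)}|\le C_w\|\theta\|$ for all $j\ge2$, where $C_w$ depends only on $w_\pm$.
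\end{lemma}

\begin{proof}
The set $\mathcal A_\theta$ is closed, affine and invariant under conjugation. So the minimizer is unique and real. It is the element $u\in\mathcal A_\theta$ with $\widehat{wu}=0$ on $(-1,1)$. We find it by the classical method for scalar Riemann--Hilbert problems \citep{Mu}. Using the principal branch, define
\[
\chi(z)=\Big(\frac{z-1}{z+1}\Big)^{i\beta},\qquad
K(z)=\frac1{2\pi i}\int_{|t|>1}\frac{\Phi_\theta(t)}{\chi(t)(t-z)}\,dt,\qquad U=\chi K .
\]
The function $\chi$ is holomorphic off $[-1,1]$, and $|\chi|$ is bounded away from zero and infinity. The function $K$ is the Cauchy integral of an $L^2$ function. Hence $U$ belongs to the Hardy space $H^2$ of each half-plane. Let $U_\pm$ be its boundary values from above and below. By the Paley--Wiener theorem, there is $u\in L^2$ such that $u\mathbf 1\{y>0\}$ has transform $U_+$ and $u\mathbf 1\{y<0\}$ has transform $-U_-$.

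On $|\xi|>1$, Plemelj's formula gives $\widehat u=U_+-U_-=\Phi_\theta$, so $u\in\mathcal A_\theta$. Next let $\Psi(z)=w_\pm U(z)$ for $\pm\mathrm{Im}\,z>0$. In these half-planes, $\chi(z)=e^{\mp\pi\beta}\{(1-z)/(1+z)\}^{i\beta}$. Since $w_\pm e^{\mp\pi\beta}=\sqrt{w_+w_-}$,
\begin{equation}\label{e:Psi}
\Psi(z)=\sqrt{w_+w_-}\,\Big(\frac{1-z}{1+z}\Big)^{i\beta}K(z).
\end{equation}
This is holomorphic across $(-1,1)$. Therefore $\widehat{wu}=\Psi_+-\Psi_-$ vanishes there, and $u=u_\theta$. Linearity in $\theta$ is clear from the construction.

Being in $H^2$ of each half-plane, $\Psi$ is the Cauchy integral of its jump $\widehat{wu}$. Parseval's identity then gives
\begin{equation}\label{e:pars}
\int wu^2=\frac1{2\pi}\int_{|\xi|>1}\widehat{wu}(\xi)\Big(-\frac{i\theta_0}\xi-\frac{\theta_1}{\xi^2}\Big)d\xi=\theta_0\Psi(0)-i\theta_1\Psi'(0).
\end{equation}
Let $m_j=\int_{-1}^1s^j\{(1+s)/(1-s)\}^{i\beta}ds$. The beta integral yields
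\[
m_0=2\Gamma(1+i\beta)\Gamma(1-i\beta)=\frac{2\pi\beta}{\sinh\pi\beta},\qquad m_1=i\beta m_0,\qquad m_2=\frac{1-2\beta^2}3m_0 .
\]
Substituting $s=1/t$ in the definition of $K$,
\begin{align*}
K(0)&=\frac{i\theta_0m_0-\theta_1m_1}{2\pi i}=\frac{m_0}{2\pi}(\theta_0-\beta\theta_1),\\
K'(0)&=\frac{i\theta_0m_1-\theta_1m_2}{2\pi i}=\frac{im_0}{2\pi}\Big(\beta\theta_0+\frac{1-2\beta^2}3\theta_1\Big).
\end{align*}
By \eqref{e:Psi}, $\Psi(0)=\sqrt{w_+w_-}K(0)$ and $\Psi'(0)=\sqrt{w_+w_-}\{K'(0)-2i\beta K(0)\}$. So \eqref{e:pars} equals
\[
\frac{\sqrt{w_+w_-}\,m_0}{2\pi}\Big[\theta_0^2-2\beta\theta_0\theta_1+\frac{1+4\beta^2}3\theta_1^2\Big]=J(\theta).
\]

The function $u_\theta(y)-\theta_0e^{-y}\mathbf 1\{y\ge0\}$ has an integrable transform, so $u_\theta$ is bounded. The transform of $G_\theta''$ is $-\xi^2(\widehat{u_\theta}-\Phi_\theta)$. It is supported in $[-1,1]$, square integrable and linear in $\theta$. Fourier inversion gives the derivative bounds.
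\end{proof}

\begin{proof}[Proof of Lemma \ref{l:J}]
\emph{Upper limit.} Fix $\lambda\in(0,1)$ and put $\theta'=(\theta_0,\theta_1/\lambda)$. Then $u_{\theta'}(\lambda y)=\phi_\theta(y)+G_{\theta'}(\lambda y)$. Apply (F2) on $[-p,p]$ with $k=\lceil\sqrt p\,\rceil$. A polynomial of degree at most $p$ approximates $G_{\theta'}(\lambda y)$ within
\[
2C_w\|\theta'\|\,p\,\{\lambda p/(p-k+1)\}^k=o(p^{-1/2}).
\]
Hence $\limsup_pJ_p(\theta)\le J(\theta')/\lambda$. Let $\lambda\to1$.

\emph{Lower limit.} Let $Q_p$ attain $J_p(\theta)$, and put $v_p=(\phi_\theta-Q_p)\mathbf 1\{|y|\le p\}$. These functions are bounded in $L^2$. Pass to a subsequence along which $J_p(\theta)$ tends to its lower limit and $v_p$ converges weakly to some $v$. By weak lower semicontinuity and Lemma \ref{l:u}, it suffices to show that $v\in\mathcal A_\theta$.

Let $\psi$ be a Schwartz function whose transform has compact support in $\{|\xi|>1\}$. The function $Q_p(p\sin(y/p))$ is a combination of $e^{ijy/p}$ with $|j|\le p$. Therefore $\int Q_p(p\sin(y/p))\psi(y)dy=0$. By (F1), $\sup_{[-p,p]}|Q_p|=O(p^2)$, so the part of this integral over $|y|>p$ tends to zero. Changing variables in the remaining part gives $\int Q_p\psi_p\to0$, where
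\[
\psi_p(y)=\psi(p\arcsin(y/p))\,(1-y^2/p^2)^{-1/2}\,\mathbf 1\{|y|\le p\sin1\}.
\]
The functions $\psi_p$ converge to $\psi$ pointwise. Since $|p\arcsin(y/p)|\ge|y|$, they are dominated by a multiple of $(1+|y|)^{-3}$. Hence
\[
\int v\psi=\lim\int v_p\psi_p=\lim\int\phi_\theta\psi_p=\int\phi_\theta\psi .
\]
As $\psi$ was arbitrary, $\widehat v=\Phi_\theta$ on $|\xi|>1$.
\end{proof}

\subsection{Proof of Proposition \ref{p:rate}}

We first compute $\hat V$ for any $(p,h)$ satisfying the conditions of Proposition \ref{p:cover}. Let $\bar W$ be diagonal with entries $1/\bar\sigma^2_\pm$, and let $\bar\Sigma=\Gamma_{\bar\rho}^\top\bar W^{-1}\Gamma_{\bar\rho}$. Then $A^{-2}\bar\Sigma\preceq\Sigma\preceq A^2\bar\Sigma$, and the factors can be replaced by $1+o(1)$ if $h\to0$. Moreover, $\bar\Sigma$ is the leading $2\times2$ block of $(Z^\top\bar WZ)^{-1}$. The Schur complement formula gives
\[
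t^\top\bar\Sigma^{-1}t=\min_Q\sum_i\bar W_{ii}Q(X_i)^2,
\]
where $Q$ ranges over the combinations of regressors whose first two coefficients are $t$. By \eqref{e:gram}, the sum on each side may be replaced by the corresponding integral.

For the pooled fit, put $\omega=p/h$ and substitute $y=\omega x$. Lemma \ref{l:J} with $w_\pm=1$ shows that the unweighted forms $J_p$ are bounded below by $c\|\theta\|^2$ for all $p\ge1$. For the separate fit, put $\omega=(p+1)^2/h$. Then (F1) on each side gives $t_0^2+t_1^2/\omega^2\le10\,\omega\int_{-h}^hQ^2$. In both cases, by \eqref{e:clt},
\begin{equation}\label{e:Vup}
\hat V\preceq C(\omega/n)\,\diag(1,\omega^2)\quad\text{with probability tending to one.}
\end{equation}
For the pooled fit with $h\to0$, the same substitution gives, uniformly in $t$,
\begin{equation}\label{e:Vex}
t^\top\hat V^{-1}t=(1+o_p(1))\,(n/\omega)J_p(t_0,t_1/\omega).
\end{equation}

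\begin{proof}[Proof of (i)]
Some $M_k$ is finite, so $\nu_n\le\bar\nu_n=O(n^{1/5})$. Under \eqref{e:tune1} we have $k\le q\le\nu_n$, and
\begin{equation}\label{e:check}
\begin{gathered}
h\le\sqrt{k/\nu_n}\le1,\qquad\frac ph=k^{4/k}\Big(1+\frac{k-1}q\Big)\nu_n\le9\nu_n,\\
\sqrt{nh}\,\Delta=2\Big(\frac{a_kh}q\Big)^{k+1/2}q^{3/2}\le2k^{-4}q^{3/2}\le\frac2k .
\end{gathered}
\end{equation}
Under \eqref{e:tune2} we have $h\le1$, $(p+1)^2/h=e\bar\nu_n$ and $\sqrt{nh}\,\Delta\le(k/e)^{k+1/2}/k!\le1$. In both cases $p^3/(nh)=O(\nu^3/n)\to0$. Proposition \ref{p:cover} gives honesty, and \eqref{e:B} and \eqref{e:Vup} give the size bounds.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\epsilon=c_0\sqrt{\nu/n}$, with $c_0$ small. For each $t\in[0,1]^2$ we construct below a distribution $P_t\in\mathcal Q$ with normal errors, $\mu=0$ outside $[-1,1]$, and
\begin{equation}\label{e:alt}
\vartheta=\epsilon(t_0,\nu t_1)^\top,\qquad\int\mu^2\le C\epsilon^2/\nu .
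\end{equation}
The Kullback--Leibler divergence between samples from $P_0$ and $P_t$ is at most $nA^2\int\mu^2/2\le Cc_0^2$. By Pinsker's inequality, their total variation distance is at most $1/20$ for small $c_0$.

Consequently, with $P_0$-probability at least $1-3\alpha-0.1-o(1)\ge0.6-o(1)$, the band contains the three lines $0$, $\epsilon$ and $\epsilon\nu x$. On that event, $|\mathcal B(x)|\ge\epsilon(1+\nu|x|)/2$ for all $x\in\I$. Similarly, each point of $\Theta=[0,\epsilon]\times[0,\epsilon\nu]$ lies outside $\mathcal C$ with $P_0$-probability at most $0.15+o(1)$. By Fubini's theorem and Markov's inequality, $P_0[|\mathcal C|<|\Theta|/2]\le0.3+o(1)$. It remains to construct $P_t$.

\emph{The class $\PL$.} Use Lemma \ref{l:u} with $w_\pm=1$ and $\theta=(t_0,8t_1)$. Let $d=\lceil\nu\rceil\ge2$, and let $T$ be the Taylor polynomial of $G_\theta$ at zero of degree $d-1$. On $[-1,1]$, set
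\[
\mu_-(x)=\epsilon T(\nu x/8),\qquad\tau(x)=\epsilon(t_0+\nu t_1x).
\]
Then $\mu(x)=\epsilon(u_\theta+T-G_\theta)(\nu x/8)$. For $0\le j<d$ and $|y|\le\nu/8$, Taylor's theorem gives
\[
(\nu/8)^j|T^{(j)}(y)-G_\theta^{(j)}(y)|\le\frac{C(\nu/8)^d}{(d-j)!}\le C(e/8)^dd^j\le C(e/4)^d\nu^j .
\]
The case $j=0$, together with $\int u_\theta^2\le C$, gives \eqref{e:alt}. For $2\le j<d$ we obtain $|\mu^{(j)}|\le C\epsilon\nu^j$. Such $j$ satisfy $j<\nu\le\omega_j$, so $a_j\ge\nu$, which means $M_j\ge\nu^j\sqrt{\nu/n}$. The derivative bound therefore holds for small $c_0$. Derivatives of order $j\ge d$ vanish.

\emph{The class $\PP$.} Let $d=\max\{1,\lfloor\sqrt\nu/4\rfloor\}$, so that $\nu\le64d^2$. Up to sign, the $j$th orthonormal Legendre polynomial on $[0,1]$ has value and slope $\sqrt{2j+1}\,(1,-j(j+1))$ at zero. Among polynomials of degree at most $d$ with $(Q(0),Q'(0))^\top=z$, the least value of $\int_0^1Q^2$ is therefore $z^\top\Xi_d^{-1}z$, where
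\[
\Xi_d=\sum_{j=0}^d(2j+1)\begin{pmatrix}1&-j(j+1)\\-j(j+1)&j^2(j+1)^2\end{pmatrix}.
\]
The matrices $\diag(d^{-1},d^{-3})\,\Xi_d\,\diag(d^{-1},d^{-3})$ are positive definite, and they converge to $\left(\begin{smallmatrix}1&-1/2\\-1/2&1/3\end{smallmatrix}\right)$. Hence $\Xi_d\succeq c\,\diag(d^2,d^6)$.

Let $Q$ be the minimizer for $z=(t_0,\nu t_1)^\top$. Then $\int_0^1Q^2\le C/d^2$, and $\sup_{[0,1]}|Q|\le C$ by (F1). Set $\mu_+=\epsilon Q$ and $\mu_-=0$, which gives \eqref{e:alt}. If $2\le j\le d$, then $d^2\le\nu/16$, and (F1) yields
\[
|\mu^{(j)}|\le C\epsilon(2ed^2/j)^j\le C\epsilon\,2^{-j}(\nu/j)^j .
\]
Since $j^2<\nu\le j\omega_j$, we have $a_j\ge\nu/j$, which means $M_j\ge j^{-1/2}(\nu/j)^j\sqrt{\nu/n}$. Again the bound holds for small $c_0$, and higher derivatives vanish.
\end{proof}

\begin{proof}[Proof of (iii)]
If $j<k$ and $M_k<\infty$, then $\omega_k/\omega_j\to0$. Hence the minimizing indices for both $\nu_n$ and $\bar\nu_n$ tend to $S$. If $S<\infty$, both eventually equal $S$. If $S=\infty$, note that $\bar\nu_n/\nu_n$ is at least the minimizing index for $\bar\nu_n$.
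\end{proof}

\subsection{Proof of Proposition \ref{p:eff}}

We have $a_k/k\ge(M_k^{1/k}/k)^{2k/(2k+1)}k^{-1/(2k+1)}$, and the right side tends to infinity with $k$. Each fixed $a_k$ tends to infinity with $n$. Hence $\inf_ka_k/k\to\infty$. For large $n$, it follows that $a_j\ge\nu_n$ for every $j$. It also follows that $\nu_n\to\infty$ and, by \eqref{e:check}, that $h\to0$.

\begin{proof}[Proof of the upper bounds]
If $S=\infty$, then $k\to\infty$ and $q/k\to\infty$ in \eqref{e:tune1}. By \eqref{e:check}, $p/h\sim\nu_n$ and $nh\Delta^2\to0$. Proposition \ref{p:cover} gives exact coverage, and $\hat B\to_p0$ by \eqref{e:B}. Lemma \ref{l:J} and \eqref{e:Vex} give $V_n^{-1/2}\hat VV_n^{-1/2}\to_pI_2$. By \eqref{e:cv}, the ratios defining $\mathsf W_n(\mathcal U)$ and $\mathsf A_n(\mathcal R)$ tend to one in probability, uniformly in $x$ and $P$. So do their truncated expectations.

If $S<\infty$, then eventually $k=S$ and $q=S^2$. In that case $p=S^2+S-1$ and $p/(h\nu_n)=S^{4/S}\{1+(S-1)/S^2\}$. Also $\hat B\le C/S$ with probability tending to one. The same argument applies, with errors that do not otherwise depend on $M$ and vanish as $S\to\infty$.
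\end{proof}

\begin{proof}[Proof of the lower bounds]
Fix $\eta\in(0,1)$. Choose $\lambda<1$ close to one and $b$ large, so that
\begin{equation}\label{e:choice}
J(\theta)+\|\theta\|^2/b\le(1+\eta)\lambda J(\theta_0,\lambda\theta_1)\quad\text{for all }\theta .
\end{equation}
Give $\theta$ the prior $\mathcal N(0,bI_2)$. Choose $R$ with $\Pr[\|\theta\|>R]\le\eta$, and then $S_0$ with $C_wR\lambda^{S_0}\le1$. None of these choices depends on $M$. Assume that $S_0\le S\le\infty$.

\emph{Step 1: a least favorable family.} Put $\nu=\lambda\nu_n$. Let $P_\theta$ have normal errors, $\mu=0$ outside $[-1,1]$, and on $[-1,1]$,
\[
\mu_-(x)=\sqrt{\nu/n}\,G_\theta(\nu x),\qquad\tau(x)=\sqrt{\nu/n}\,(\theta_0+\theta_1\nu x).
\]
Thus $\mu(x)=\sqrt{\nu/n}\,u_\theta(\nu x)$ there. If $\|\theta\|\le R$ and $M_j<\infty$, Lemma \ref{l:u} gives $|\mu^{(j)}|/M_j\le C_wR(\nu/a_j)^{j+1/2}$. For $j\ge S_0$, this is at most one because $a_j\ge\nu_n$. For each of the finitely many $j<S_0$, it tends to zero, because $j<S$ implies $\nu_n/a_j\to0$. So for large $n$, $P_\theta\in\PL$ for all $\|\theta\|\le R$.

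\emph{Step 2: the posterior.} Given the design, this family is a normal linear model with information form
\[
\hat J(\theta)=\frac\nu n\sum_{|X_i|\le1}\frac{u_\theta(\nu X_i)^2}{\sigma^2(X_i)} .
\]
Its mean is $\int_{-\nu}^\nu(f/\sigma^2)(y/\nu)\,u_\theta(y)^2dy$, which tends to $J(\theta)$ by dominated convergence. Its variance is $O(\nu/n)$, because $u_\theta$ is bounded and square integrable.

The posterior of $\theta$ is normal with precision form $\hat J(\theta)+\|\theta\|^2/b$. Also $\vartheta=\sqrt{\nu/n}\,(\theta_0,\nu\theta_1)^\top$ satisfies $\vartheta^\top V_n^{-1}\vartheta=\lambda J(\theta_0,\lambda\theta_1)$. By \eqref{e:choice}, with probability tending to one, the posterior covariance of $\vartheta$ is at least $(1+\eta)^{-2}V_n$. We work on this event.

\emph{Step 3: bands.} Write $c^\star=c^\star(V_n)$ and $r(x)=|\mathcal B(x)|/\{2c^\star s_n(x)\}$. The set $K$ of parameters whose line lies in the band is convex. The set $(K-K)/2$ is unchanged by translating $K$, and it is contained in
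\[
\{t:|(1,x)t|\le|\mathcal B(x)|/2\text{ for all }x\in\I\}.
\]
Use the notation of \eqref{e:polar} with $V=V_n$. Let $x(\zeta)$ be the smallest point attaining $\kappa(\zeta)$, and let $T=c^\star/\kappa(\zeta)$. Then $T\ge1.64$ and $\E F(T)=1-\alpha$. By both parts of (F3), the posterior probability of $K$ is at most
\begin{equation}\label{e:post}
\Pr\big[|v(x)^\top\xi|\le(1+\eta)c^\star r(x)\text{ for all }x\in\I\big]\le\E_\zeta F\big((1+\eta)\,T\,r(x(\zeta))\big),
\end{equation}
where the data are held fixed.

We claim that, for $T\ge1.64$ and $r\ge0$,
\begin{equation}\label{e:tan}
F(Tr)\le F(T)+TF'(T)(\min\{r,2\}-1).
\end{equation}
Indeed, $F$ is convex on $[0,1]$ and concave on $[1,\infty)$. Its tangent at $T$ lies above it on $[1,\infty)$. At zero this tangent equals $1-(1+T^2)e^{-T^2/2}>0$, so it also lies above $F$ on $[0,1]$. At $2T$ it exceeds one, which allows the truncation.

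Let $m=\E[TF'(T)]$. Then $m\ge\E e^{-T^2/2}=\alpha$. Apply \eqref{e:tan} in \eqref{e:post} and average over the data and the prior. For each $x$, the average of $\min\{r(x),2\}$ is at most $\mathsf W_n(\mathcal B)+2\eta$. By honesty, the average coverage is at least $1-\alpha-\eta-o(1)$. Therefore
\[
-\eta-o(1)\le m\big\{(1+\eta)(\mathsf W_n(\mathcal B)+2\eta)-1\big\},
\]
and so $(1+\eta)\{\liminf_n\mathsf W_n(\mathcal B)+2\eta\}\ge1-\eta/\alpha$.

\emph{Step 4: regions.} Let $r=|\mathcal C|/(\pi c_{1-\alpha}\sqrt{\det V_n})$. Among sets of a given area, a normal law with covariance $V$ gives the most mass to a level set of its density. For area $|\mathcal C|$, this mass is $1-\exp\{-|\mathcal C|/(2\pi\sqrt{\det V})\}$. Hence the posterior probability of $\mathcal C$ is at most
\[
1-\alpha^{(1+\eta)^2r}\le1-\alpha+\alpha\log(1/\alpha)\big\{(1+\eta)^2\min\{r,2\}-1\big\},
\]
by concavity and $\log(1/\alpha)\ge1$. Averaging as before gives
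\[
(1+\eta)^2\{\liminf_n\mathsf A_n(\mathcal C)+2\eta\}\ge1-\eta/\alpha .
\]

If $S=\infty$, every $\eta$ is admissible, which proves (i). If $S<\infty$, we may let $\eta\to0$ as $S\to\infty$, which proves (ii).
\end{proof}

\end{document}
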